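\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\slope}{sl}
\DeclareMathOperator{\dist}{dist}

\title{The Exact Convergence Rate of Projected Stochastic Gradients\\
for Policy Optimization in Dynamic Bayesian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Control policies for biomanufacturing can be computed by projected stochastic gradient ascent on the posterior mean reward of a dynamic Bayesian network. Existing theory bounds the average norm of the projected gradient over $K$ iterations by order $K^{-1/4}$. We prove that the same algorithm, with a fixed batch size, attains $K^{-1/3}$. For the $p$th moment, $1\le p\le2$, the rate is $K^{-p/(p+2)}$, and a network with two policy parameters shows that every one of these exponents is optimal for the algorithm. The average squared norm is almost surely $O(K^{-2/3})$. No boundary condition, gradient domination or variance reduction is needed. The upper bounds hold for every smooth semialgebraic or analytic objective on a compact convex semialgebraic set, whatever its saddle points and local optima.
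\end{abstract}

\section{Introduction}

A biomanufacturing process often has to be controlled on the basis of a handful of experiments, so that its dynamics remain uncertain. \citet{zheng} describe the process by a dynamic Bayesian network (DBN) and choose a linear policy $\theta$ to maximize the expected reward $\J(\theta)$, averaged over the posterior distribution of the network. Their algorithm, DBN-RL, is projected stochastic gradient ascent over a convex set $\CC$. Each iteration consumes new posterior samples, so the convergence rate determines the simulation budget.

Their main result (Theorem 3) assumes that gradients point inward on $\partial\CC$, that the global maximum $\J^\star$ is attained in the interior, and that the noise has a bounded fourth moment. For square-summable stepsizes $\eta_k$, it bounds $\frac1K\sum_{k\le K}\E\|\nabla\J(\theta_k)\|^2$ by a constant multiple of
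\begin{equation}\label{eq:old}
\frac{\J^\star-\J(\theta_1)}{K\eta_1}+\frac1K\sum_{k\le K}P(\text{step $k$ is projected})^{1/2}+\frac1K\sum_{k\le K}\eta_k .
\end{equation}
No rate is given for the middle term. Moreover, the summation by parts behind the first term bounds $\J(\theta_k)$ from above where its coefficient $1/\eta_{k-1}-1/\eta_k$ is negative. For decreasing stepsizes, the argument yields order $1/(K\eta_K)$ instead. The most that can be obtained in this way is $K^{-1/2}$ for the squared norm, or $K^{-1/4}$ for the norm. \citet{dd} prove this rate for projected gradients without boundary conditions. To our knowledge it remains the best guarantee for the algorithm, even when $\J$ is a polynomial and $\CC$ is a box.

These analyses charge the squared gradient norms against the total gain in reward. That is tight only if the slope can be small at almost every reward level. For a polynomial, small slopes occur only near finitely many levels. We exploit this by rescaling the reward axis, so that a gain counts for more where it is harder to obtain. The difficulty is that noise moves the iterates back and forth across the levels at which the rescaling is singular. We show that smoothing it at the scale of the noise costs only a constant factor.

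We make four contributions. 1) We prove a finite-time bound for any smooth objective, in which the range of the objective is replaced by a geometric length $\Lambda$. It needs only bounded variance, and it comes with exponential tails. 2) We bound $\Lambda$ for the DBN, independently of the data and rewards, and for much wider classes of objectives. This lowers the sample complexity of the algorithm from $\epsilon^{-4}$ to $\epsilon^{-3}$. 3) In the squared norm, we obtain $K^{-2/3}$ in expectation for a computable output policy, and almost surely for the average over all iterates. 4) We prove a matching lower bound for each moment $p\in[1,2]$. Table~\ref{tab} summarizes the rates.

\begin{table}[ht]
\centering
\caption{Rates for the projected gradient $g$ of DBN-RL, for a fixed network size.}\label{tab}
\begin{tabular}{lll}
\toprule
Criterion & General smooth theory & This paper\\
\midrule
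$\frac1K\sum_k\E\|g(\theta_k)\|$ & $K^{-1/4}$ & $K^{-1/3}$ (sharp)\\[2pt]
$\frac1K\sum_k\E\|g(\theta_k)\|^p$, $1\le p\le 2$ & $K^{-p/4}$ & $K^{-p/(p+2)}$ (sharp)\\[2pt]
$\E\|g\|^2$ at a selected iterate & $K^{-1/2}$ & $K^{-2/3}$\\[2pt]
$\frac1K\sum_k\|g(\theta_k)\|^2$, almost surely & $K^{-1/2+o(1)}$ & $K^{-2/3}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Literature Review}

The $\epsilon^{-4}$ complexity of stochastic gradient descent (SGD) is due to \citet{gl}. It was extended to constraints by \citet{glz}, using large batches, and by \citet{dd}, using the Moreau envelope. Our one-step inequality comes from the latter paper. The exponent is optimal over all smooth functions \citep{drori,arjevani}, but the hard instances grow more complicated as $\epsilon\to0$. Without constraints and with a Lipschitz Hessian, SGD with iterate averaging attains $\epsilon^{-3.5}$ up to logarithms \citep{flz}. Variance reduction attains $\epsilon^{-3}$ \citep{spider,storm}, and extrapolated momentum approaches this exponent for very smooth unconstrained problems \citep{he}. These last methods have dimension-free constants. They are different algorithms, however, and variance reduction requires smooth sample gradients that can be evaluated at two points.

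A second stream uses \L{}ojasiewicz inequalities. Under a global inequality, which makes every stationary point optimal, SGD needs $O(\epsilon^{-3})$ samples to reach an $\epsilon$-optimal value \citep{fatkhullin}; see \citet{weissmann} and \citet{wegrzyn} for almost sure versions. The DBN objective need not have this property. Local inequalities give asymptotic last-iterate rates for unconstrained methods \citep{tadic,qmm}, with random constants and with exponents that depend on the \L{}ojasiewicz exponent. For constrained problems, \citet{qjm} prove iterate convergence of a modified method, with a complexity bound matching that of \citet{dd}. Our rates involve no \L{}ojasiewicz exponent.

The closest work is deterministic. \citet{kurdyka} showed that gradient trajectories of a definable function in a bounded set have uniformly bounded length. \citet{dk} bound this length by that of the \emph{talweg}, the curve of least slope on each level set; see also \citet{bdlm}. \citet{josz} carried length bounds across several critical values and obtained an $o(1/K)$ rate for the smallest gradient norm in gradient descent. Our estimates of $\Lambda$ adapt the talweg method to constraints, and also use the quantitative Sard theorem of \citet{yomdin}. What is new is the transfer of this geometry to finite-time bounds under persistent noise, together with the lower bound.

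\section{Modeling Dynamics, Rewards, and Policies}

We use the model of \citet{zheng}. Over a horizon $H$, the states $s_t\in\R^n$ and actions $a_t\in\R^m$ follow
\[
s_{t+1}=\mu^s_{t+1}+(\beta^s_t)^\top(s_t-\mu^s_t)+(\beta^a_t)^\top(a_t-\mu^a_t)+e_{t+1},
\qquad a_t=\mu^a_t+\vartheta_t^\top(s_t-\mu^s_t),
\]
where $s_1$ is given and the residuals $e_t$ have mean zero. The policy is $\theta=(\vartheta_1,\dots,\vartheta_{H-1})\in\R^d$, with $d=nm(H-1)$ and $\vartheta_H=0$. Stage $t$ earns $m_t+b_t^\top a_t+c_t^\top s_t$. If the model parameters $w$ lie in a bounded set $\mathcal W$ of valid models, the expected total reward is
\begin{equation}\label{eq:J}
J(\theta;w)=\sum_{t=1}^H\Big[m_t+b_t^\top\mu^a_t+c_t^\top\mu^s_t+(c_t+\vartheta_tb_t)^\top R_{t-1}\cdots R_1(s_1-\mu^s_1)\Big],
\end{equation}
where $R_t=(\beta^s_t+\vartheta_t\beta^a_t)^\top$. Otherwise it is a constant. The objective is the posterior mean $\J(\theta)=\E_wJ(\theta;w)$. All proofs are in Appendix~\ref{app}.

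\begin{proposition}\label{prop:poly}
The DBN objective is a polynomial of degree less than $H$. If its maximum over $\CC$ is attained at an interior point, then it is constant.
\end{proposition}

Thus the interior-maximum assumption behind \eqref{eq:old} fails for every nonconstant DBN objective, and the analysis must allow active constraints.

\section{Policy Optimization with Projected Stochastic Gradients}

Let $\CC$ be compact and convex, with diameter $D$ and Euclidean projection $\Pi$. Starting from $\theta_1\in\CC$, DBN-RL computes
\begin{equation}\label{eq:alg}
\theta_{k+1}=\Pi\big(\theta_k+\eta_k\nabla\widehat\J(\theta_k)\big),\qquad \nabla\widehat\J(\theta_k)=\nabla\J(\theta_k)+\xi_k,
\end{equation}
where $\nabla\widehat\J$ averages $\nabla J(\cdot\,;w)$ over $B$ independent posterior samples. Let $\F_k$ denote the history before these samples are drawn. Our main bound applies to any objective and estimator with the following properties.

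\begin{assumption}[Smoothness]\label{a1}
$\J$ is differentiable near $\CC$, and $\nabla\J$ is $L$-Lipschitz on $\CC$, with $L>0$.
\end{assumption}

\begin{assumption}[Noise level]\label{a2}
Given the past, each gradient estimate is unbiased and has mean squared error at most $\sigma^2$, with $\sigma>0$.
\end{assumption}

Both assumptions are in force from now on. They hold automatically for the DBN, for any $B\ge1$, because $\CC$ and $\mathcal W$ are bounded; the noise is then bounded as well. We measure stationarity by the projected gradient
\[
g(\theta)=2L\Big[\Pi\Big(\theta+\frac{\nabla\J(\theta)}{2L}\Big)-\theta\Big],
\]
which vanishes exactly at the stationary points of the constrained problem.

\section{Convergence Analysis}

Section~\ref{sec:length} defines the length $\Lambda$ and bounds it. Section~\ref{sec:finite} gives the finite-time results, and Section~\ref{sec:as} gives the almost sure rate.

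\subsection{The Length of an Objective}\label{sec:length}

Let $N(y)$ be the normal cone of $\CC$ at $y$, and let $\slope(y)=\dist(\nabla\J(y),N(y))$ be the steepest feasible slope. It is lower semicontinuous, since $N$ has a closed graph. For a reward level $z\in\R$, define
\[
\rho(z)=\min_{y\in\CC}\big\{\slope(y)^2+L|z-\J(y)|\big\}.
\]
This is a nonnegative, $L$-Lipschitz substitute for the least squared slope at level $z$. Put $\J^\star=\max_\CC\J$, $\Delta=\min\{\J^\star-\min_\CC\J,\;LD^2\}$ and $I=[\J^\star-\Delta,\J^\star]$. The \emph{length} of the objective at scale $\eps$ is
\[
\Lambda(\eps)=\int_I\frac{dz}{\sqrt{\rho(z)+\eps^2}},\qquad \Lambda=\Lambda(0).
\]
We always have $\Lambda(\eps)\le\min\{\Lambda,\Delta/\eps\}$.

We call the problem \emph{tame} if $\CC$, and the restriction of $\J$ to a neighborhood of $\CC$, are definable in one o-minimal structure on the real field \citep{vdd}. This is the case whenever $\CC$ is semialgebraic and $\J$ is semialgebraic or analytic.

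\begin{proposition}\label{prop:length}
\begin{enumerate}
\item[(a)] If the problem is tame, then $\Lambda<\infty$. For a DBN with semialgebraic $\CC$, the ratio $\Lambda/D$ is bounded in terms of $d$, $H$, and the number and degrees of the polynomials defining $\CC$.
\item[(b)] Let $\J$ be a polynomial of degree at most $H$, and let $\CC$ be a polytope with $n_\CC$ pairs of nonempty faces $F\subseteq F'$. Then $\Lambda\le(d+6)n_\CC(2H)^dD$. For a box, $\Lambda\le(d+6)(10H)^dD$.
\item[(c)] If $\J$ is $C^r$ near a polytope $\CC$, with $r>d\ge2$, then $\Lambda(\eps)=O(\eps^{-\chi})$, where $\chi=(d-1)/(r-1)<1$.
\end{enumerate}
\end{proposition}

Part (b) covers the box constraints used by \citet{zheng}. It is a worst case over all posteriors and rewards, and it grows exponentially with $d$. The length of a particular problem can be far smaller. For example, suppose $\slope(y)^2\ge\mu\dist(\J(y),V)$ on $\CC$, for a finite set $V$ and some $\mu\in(0,L]$. Then $\rho(z)\ge\mu\dist(z,V)$, so $\Lambda\le3|V|\sqrt{\Delta/\mu}$ in any dimension.

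\subsection{Finite-Time Rates}\label{sec:finite}

For $\theta\in\CC$, consider the Moreau envelope
\[
M(\theta)=\max_{y\in\CC}\{\J(y)-L\|y-\theta\|^2\}.
\]
The maximizer $\hat\theta$ is unique by strong concavity. Write $v(\theta)=2L(\hat\theta-\theta)$, $M_k=M(\theta_k)$ and $v_k=v(\theta_k)$. Part (c) of the next lemma is a pathwise form of the estimate of \citet{dd}.

\begin{lemma}\label{lem:env}
Let $\theta\in\CC$.
\begin{enumerate}
\item[(a)] $\frac12\|v(\theta)\|\le\|g(\theta)\|\le\frac32\|v(\theta)\|$. If $\nabla\J(y)$ lies in the tangent cone of $\CC$ at every $y\in\CC$, then also $\|\nabla\J(\theta)\|\le3\|g(\theta)\|$.
\item[(b)] $M(\theta)\in I$ and $\rho(M(\theta))\le\frac54\|v(\theta)\|^2$.
\item[(c)] If $\eta_k\le1/(2L)$, there is an $\F_k$-measurable $u_k$ with $\|u_k\|\le\|v_k\|$ such that
\begin{equation}\label{eq:step}
M_{k+1}\ge M_k+\tfrac38\eta_k\|v_k\|^2+\eta_k\langle u_k,\xi_k\rangle-L\eta_k^2\|\xi_k\|^2 .
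\end{equation}
\end{enumerate}
\end{lemma}

By part (a), when gradients point inward, as assumed for \eqref{eq:old}, all our upper bounds hold for $\nabla\J$ itself, up to a constant factor.

The next lemma is the key step. It lets us pass \eqref{eq:step} through a rescaling that is neither convex nor concave, using only second moments.

\begin{lemma}[Rescaling]\label{lem:rescale}
Let $\eps>0$ and $0\le\kappa\le\frac12$. Let $h:\R\to[\eps^2,\infty)$ be $L$-Lipschitz, and let $\psi'=h^{-\kappa}$. For numbers $z\in\R$ and $A\ge0$, a square-integrable $Z$ with mean zero, and an integrable $Q\ge0$,
\[
\E\psi(z+A+Z-Q)-\psi(z)\ge\big(h(z)+LA\big)^{-\kappa}\Big(A-\frac{L\,\E Z^2}{4\eps^2}\Big)-\eps^{-2\kappa}\E Q .
\]
\end{lemma}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $1\le p\le2$, and let $1/(2L)\ge\eta_1\ge\eta_2\ge\dots>0$ be deterministic. Put $\eps_k=\sigma\sqrt{2L\eta_k}$ and $X_K=\frac1K\sum_{k=1}^K\|g(\theta_k)\|^p$. For every $\theta_1\in\CC$ and $K\ge1$,
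\begin{equation}\label{eq:main}
\E X_K\le U_K:=\frac{9\,\Lambda(\eps_K)^{2-p}\Delta^{p-1}}{K\eta_K}+\frac6K\sum_{k=1}^K\eps_k^p .
\end{equation}
Moreover, $\E X_K^j\le j!\,U_K^j$ for all integers $j\ge1$, and $P\big(X_K>2U_K\log(2/\delta)\big)\le\delta$ for all $\delta\in(0,1)$.
\end{theorem}

Inserting $\Lambda(\eps)\le\Delta/\eps$ recovers the classical rate $K^{-p/4}$ on any compact convex set. Inserting Proposition~\ref{prop:length} improves it for every $p<2$.

\begin{corollary}\label{cor:rate}
Let $\eta_1\le1/(2L)$. If the problem is tame and $\eta_k=\eta_1k^{-2/(p+2)}$, then
\[
\frac1K\sum_{k=1}^K\E\|g(\theta_k)\|^p\le U_K\le\Big[\frac{9\Lambda^{2-p}\Delta^{p-1}}{\eta_1}+12(2L\sigma^2\eta_1)^{p/2}\Big]K^{-p/(p+2)} .
\]
In the setting of Proposition~\ref{prop:length}(c), the stepsizes $\eta_k=\eta_1k^{-2/(3+\chi)}$ give $\frac1K\sum_{k\le K}\E\|g(\theta_k)\|=O(K^{-1/(3+\chi)})$.
\end{corollary}

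In particular, with $\eta_k=\eta_1k^{-2/3}$, a uniformly chosen iterate of a tame problem has $\E\|g\|\le\epsilon$ after $O(\epsilon^{-3})$ samples. These stepsizes do not depend on $\Lambda$, $\sigma$ or $K$. For any $C^\infty$ objective on a polytope, every exponent above $3$ is attainable.

The gain carries over to the squared norm if the output is validated, in the spirit of the two-phase method of \citet{gl}. Let $K\ge2$ and $\ell=\lceil\log_2K\rceil$. Draw $\ell$ of the first $K$ iterates independently and uniformly. At each of them, evaluate $g$ with $\nabla\J$ replaced by the mean of $\lceil K/\ell\rceil$ fresh estimates. Let $\theta_{\rm out}$ be the candidate with the smallest resulting norm. This takes at most $2K$ additional estimates.

\begin{corollary}\label{cor:out}
With $U_K$ evaluated at $p=1$,
\[
\E\|g(\theta_{\rm out})\|^2\le16U_K^2+\frac{8(L^2D^2+\ell^2\sigma^2)}K .
\]
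For a tame problem and $\eta_k=\eta_1k^{-2/3}$, this is $O(K^{-2/3})$.
\end{corollary}

\subsection{Almost Sure Rate}\label{sec:as}

Along each sample path, the same rate holds for the average squared norm, without any selection.

\begin{theorem}\label{thm:as}
Let the problem be tame, and let $\E[\|\xi_k\|^4\mid\F_k]$ be bounded by a constant. If $\eta_k=\eta_1k^{-\alpha}$ with $\eta_1\le1/(2L)$ and $\frac12<\alpha<1$, then almost surely
\[
\frac1K\sum_{k=1}^K\|g(\theta_k)\|^2=O\big(K^{-\alpha}+K^{-2(1-\alpha)}\big).
\]
For $\alpha=\frac23$, the rate is $O(K^{-2/3})$.
\end{theorem}

The classical argument has $K^{-(1-\alpha)}$ in place of the second term.

\section{Sharpness of the Rates}

Consider a network with $n=m=1$, $H=3$, $s_1=1$ and all means $\mu^s_t,\mu^a_t$ equal to zero. The only reward is the terminal state $s_3$. Let $\beta^a_1=\beta^a_2=1$, $\beta^s_1=-\zeta$ and $\beta^s_2=\zeta$, where the uncertain parameter $\zeta$ equals $\pm\frac14$ with equal probability. Then
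\begin{equation}\label{eq:ex}
J(\theta;w)=(\vartheta_1-\zeta)(\vartheta_2+\zeta),\qquad \J(\theta)=\vartheta_1\vartheta_2-\tfrac1{16}.
\end{equation}
We take $\CC=[-1,1]^2$ and $L=1$.

\begin{theorem}\label{thm:lower}
Run DBN-RL on \eqref{eq:ex} with any deterministic stepsizes $\eta_k\in(0,1/L]$, monotone or not, and any deterministic batch sizes $B_k\ge1$. Let $T=\sum_{k\le K}B_k$. For every probability vector $(\pi_1,\dots,\pi_K)$ and every $p\in[1,2]$,
\[
\sup_{\theta_1\in\CC}\ \sum_{k=1}^K\pi_k\,\E\|g(\theta_k)\|^p\ge\frac1{576}\,T^{-p/(p+2)} .
\]
\end{theorem}

Hence $K^{-p/(p+2)}$ is the exact worst-case rate. Cyclic stepsizes, growing batches and fixed reweighting of the iterates cannot improve it. The case $p=2$ also explains the form of our results for the squared norm. Corollary~\ref{cor:out} would fail for any rule that picks an iterate independently of the run. Likewise, the random constant in Theorem~\ref{thm:as} cannot have a mean that is bounded uniformly in $\theta_1$.

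\section{Conclusion}

For a network of fixed size, DBN-RL needs $O(\epsilon^{-3})$ posterior samples to reach an $\epsilon$-stationary policy, and the same is true of projected stochastic gradients on any tame problem. The exponent is optimal for predetermined schedules and iterate weights. Our results concern first-order stationarity, and the lower bound does not cover adaptive schedules, validated outputs or other algorithms. It remains open whether the dependence of the constant on the size of the network can be made polynomial.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Proposition~\ref{prop:poly}}

Each summand of \eqref{eq:J} is affine in each of the $H-1$ blocks $\vartheta_t$, with coefficients bounded on $\mathcal W$. Hence $\J$ is a polynomial of degree at most $H-1$ that is affine in every scalar coordinate. Its Laplacian is therefore zero. By the maximum principle, an interior maximum makes it constant on a ball, and thus everywhere.

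\subsection{Proof of Proposition~\ref{prop:length}}

We use two elementary facts. First, since $\Delta\le LD^2$, every $z_0\in\R$ satisfies
\begin{equation}\label{eq:cusp}
\int_I(L|z-z_0|)^{-1/2}\,dz\le2\sqrt{2\Delta/L}\le3D .
\end{equation}
Second, for a face $F$ of a polytope $\CC$, let $P_F$ be the orthogonal projection onto the linear space parallel to $F$. If $y$ is in the relative interior of $F$, then $P_F$ annihilates $N(y)$, so
\begin{equation}\label{eq:face}
\slope(y)\ge\|P_F\nabla\J(y)\| .
\end{equation}

\noindent\textbf{Part (a).}
The functions $\slope$ and $\rho$ are definable. By definable choice, there is a definable map $z\mapsto y(z)$ attaining the minimum in $\rho(z)$. A definable function of one variable is $C^1$ and monotone on each interval of a finite partition \citep{vdd}. So, after removing finitely many points, $I$ splits into $n_0$ open intervals on each of which $y$ and $\rho$ are $C^1$, every coordinate of $y$ is monotone, and $\J(y(z))-z$ is identically zero or has a constant strict sign.

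Suppose that $\J(y(z))=z$ on such an interval. Then $\langle\nabla\J(y),y'\rangle=1$. For $\nu\in N(y(z))$, the function $\langle\nu,y(\cdot)\rangle$ is maximal at $z$, so $\langle\nu,y'(z)\rangle=0$. Hence $1\le\slope(y)\|y'\|=\sqrt\rho\,\|y'\|$. The integral of $\rho^{-1/2}$ over the interval is at most the length of the curve $y$, which is at most $dD$ by monotonicity.

On any other interval, moving $z$ toward $\J(y(z))$ with $y$ held fixed lowers the minimized expression at rate $L$. Since $\rho$ is $C^1$ and $L$-Lipschitz, it is affine there with slope $\pm L$. The integral is then at most $3D$ by \eqref{eq:cusp}. In total, $\Lambda\le(d+3)n_0D$.

For the DBN, treat $L$, the coefficients of $\J$, and those of the polynomials defining $\CC$ as parameters. The objects above can be chosen semialgebraic jointly in $z$ and these parameters. Cell decomposition then bounds $n_0$ uniformly in the parameters.

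\medskip\noindent\textbf{Part (b), Step 1: Reduction and perturbation.}
For a face $F'$, put $q(y)=\|P_{F'}\nabla\J(y)\|^2$ and $\rho_{F'}(z)=\min_{y\in F'}\{q(y)+L|z-\J(y)|\}$. By \eqref{eq:face}, $\rho\ge\min_{F'}\rho_{F'}$, so $\Lambda\le\sum_{F'}\int_I\rho_{F'}^{-1/2}$.

Fix $F'$, a point $y_0\in F'$ and $\delta>0$. For each face $F\subseteq F'$ of dimension $j\ge1$, define
\[
\Phi_F(y,\lambda)=P_F\big(\nabla q(y)-\lambda\nabla\J(y)\big),\qquad (y,\lambda)\in\operatorname{aff}F\times\R .
\]
In orthonormal coordinates, this is a polynomial map $\R^{j+1}\to\R^j$ of degree at most $2H$. By Sard's theorem, we can choose $u\in\R^d$ with $\|u\|D\le\delta$ such that, for every such $F$, the vector $-P_Fu$ is a regular value of $\Phi_F$, $\Phi_F(\cdot,L)$ and $\Phi_F(\cdot,-L)$.

Let $\tilde q(y)=q(y)+\langle u,y-y_0\rangle+\delta$, so that $q\le\tilde q\le q+2\delta$ on $F'$. Define $\tilde\rho$ like $\rho_{F'}$, with $\tilde q$ in place of $q$. Then $\tilde\rho\le\rho_{F'}+2\delta$.

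\medskip\noindent\textbf{Step 2: Location of the minimizers.}
Define
\begin{align*}
Y_F&=\{y\in F:\ \Phi_F(y,\lambda)=-P_Fu\text{ for some }\lambda\in\{L,-L\}\},\\
\Gamma_F&=\{(y,\lambda):\ y\in F,\ \Phi_F(y,\lambda)=-P_Fu,\ P_F\nabla\J(y)\ne0\}.
\end{align*}
For a vertex $F$, set $Y_F=F$ and $\Gamma_F=\emptyset$. B\'ezout's theorem bounds the number of nonsingular solutions of a square polynomial system by the product of its degrees. Thus $|Y_F|\le2(2H)^d$. Also, $\Gamma_F$ is a Borel subset of the smooth curve $\Phi_F^{-1}(-P_Fu)$.

Exclude the null set of $z$ that are critical values of $\J$ on the affine hull of some face. Let $y$ attain $\tilde\rho(z)$, and let $F$ be the face containing $y$ in its relative interior. If $F$ is a vertex or $\J(y)\ne z$, first-order optimality gives $y\in Y_F$, and $\tilde\rho(z)\ge L|z-\J(y)|$. Otherwise, $y$ minimizes $\tilde q$ on the regular level set $F\cap\{\J=z\}$. Then $(y,\lambda)\in\Gamma_F$ for a Lagrange multiplier $\lambda$, and $\tilde\rho(z)\ge q(y)\ge\|P_F\nabla\J(y)\|^2$. So, for almost every $z$,
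\begin{equation}\label{eq:split}
\tilde\rho(z)^{-1/2}\le\sum_{F\subseteq F'}\bigg[\sum_{y\in Y_F}\big(L|z-\J(y)|\big)^{-1/2}+\sum_{(y,\lambda)\in\Gamma_F,\ \J(y)=z}\frac1{\|P_F\nabla\J(y)\|}\bigg].
\end{equation}

\noindent\textbf{Step 3: Integration.}
By \eqref{eq:cusp}, the first inner sum in \eqref{eq:split} has integral at most $6(2H)^dD$ over $I$. By the one-dimensional area formula, the second has integral at most
\[
\int_{\Gamma_F}\frac{|d\J|}{\|P_F\nabla\J\|}\le\int_{\Gamma_F}\|dy\|\le\sum_{i=1}^j\int_\R\#\big(\Gamma_F\cap\{y_i=a\}\big)\,da .
\]
Almost every $a$ is a regular value of $y_i$ on the curve. For such $a$, the points counted are nonsingular solutions of $j$ equations of degree at most $2H$ and one linear equation, so there are at most $(2H)^j$ of them. Each $y_i$ ranges over an interval of length at most $D$ on $F$. The last display is therefore at most $d(2H)^dD$.

Thus each $F\subseteq F'$ contributes at most $(d+6)(2H)^dD$ to a bound on $\int_I(\rho_{F'}+2\delta)^{-1/2}$. Let $\delta\downarrow0$, using monotone convergence, and sum over $F'$. Finally, an interval has five nested pairs of faces, so a box has $5^d$.

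\medskip\noindent\textbf{Part (c).}
We use the following case of the theorem of \citet{yomdin}. If $f$ is $C^r$ near a compact set $F\subset\R^j$, there is a constant $c$ such that, for all $\tau\in(0,1]$, the set $\{f(y):y\in F,\ \|\nabla f(y)\|\le\tau^{r-1}\}$ can be covered by at most $c\tau^{-j}$ intervals of length $\tau^r$.

Let $\delta\le1$ and $\tau=\delta^{1/(r-1)}$. If $\rho(z)<\delta^2$, then some $y$ has $\slope(y)<\delta$ and $|z-\J(y)|<\delta^2/L\le\tau^r/L$. Apply the theorem on every face and use \eqref{eq:face}. The set $\{z\in I:\rho(z)<\delta^2\}$ then has measure at most $c'\tau^{r-d}=c'\delta^{1-\chi}$. Taking $c'\ge\Delta$ extends this to $\delta>1$. Therefore
\[
\Lambda(\eps)\le\int_I\frac{dz}{\max\{\sqrt{\rho(z)},\eps\}}=\int_\eps^\infty\frac{|\{z\in I:\rho(z)<\delta^2\}|}{\delta^2}\,d\delta\le\frac{c'}{\chi}\,\eps^{-\chi}.
\]

\subsection{Proof of Lemma~\ref{lem:env}}

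Write $v=v(\theta)$. Optimality of $\hat\theta$ means that
\begin{equation}\label{eq:opt}
\nabla\J(\hat\theta)-v\in N(\hat\theta).
\end{equation}
In particular, $\slope(\hat\theta)\le\|v\|$.

(a) By \eqref{eq:opt}, $\hat\theta=\Pi(\theta+\nabla\J(\hat\theta)/(2L))$. Since $\Pi$ is nonexpansive,
\[
\|g(\theta)-v\|\le\|\nabla\J(\theta)-\nabla\J(\hat\theta)\|\le\|v\|/2 .
\]
This proves the first claim. If $\nabla\J(\hat\theta)$ is in the tangent cone, then $\|\nabla\J(\hat\theta)\|=\slope(\hat\theta)\le\|v\|$. Hence $\|\nabla\J(\theta)\|\le\frac32\|v\|\le3\|g(\theta)\|$.

(b) Clearly $M(\theta)\le\J^\star$. Taking $y=\theta$, and then a maximizer of $\J$, gives $M(\theta)\ge\max\{\J(\theta),\J^\star-LD^2\}$. So $M(\theta)\in I$. Since $L|M(\theta)-\J(\hat\theta)|=\|v\|^2/4$, the choice $y=\hat\theta$ in the definition of $\rho$ gives the inequality.

(c) Let $\theta=\theta_k$ and $\eta=\eta_k$. By \eqref{eq:opt}, $\hat\theta=\Pi(\hat\theta+\eta(\nabla\J(\hat\theta)-v))$. Comparing with \eqref{eq:alg} gives $\|\theta_{k+1}-\hat\theta\|\le\|a+\eta\xi_k\|$, where
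\[
a=(1-2L\eta)(\theta-\hat\theta)+\eta\big(\nabla\J(\theta)-\nabla\J(\hat\theta)\big),\qquad\|a\|\le(1-L\eta)\|\theta-\hat\theta\| .
\]
Put $u_k=-2La$, so that $\|u_k\|\le\|v\|$. Then
\[
M_{k+1}\ge\J(\hat\theta)-L\|a+\eta\xi_k\|^2\ge M_k+L^2\eta(2-L\eta)\|\theta-\hat\theta\|^2+\eta\langle u_k,\xi_k\rangle-L\eta^2\|\xi_k\|^2 .
\]
It remains to use $2-L\eta\ge\frac32$ and $L^2\|\theta-\hat\theta\|^2=\|v\|^2/4$.

\subsection{Proof of Lemma~\ref{lem:rescale}}

Since $0<\psi'\le\eps^{-2\kappa}$, subtracting $Q$ lowers $\psi$ by at most $\eps^{-2\kappa}Q$. So we may assume $Q=0$.

\medskip\noindent\textbf{Step 1: A concave minorant.}
Let
\[
\phi(x)=\int_0^x\max\{h(z)+Ly,\eps^2\}^{-\kappa}\,dy .
\]
For $y\ge0$ we have $h(z+y)\le h(z)+Ly$, so $\psi'(z+y)\ge\phi'(y)$. For $y\le0$ we have $h(z+y)\ge\max\{h(z)+Ly,\eps^2\}$, so $\psi'(z+y)\le\phi'(y)$. Hence $\psi(z+x)-\psi(z)\ge\phi(x)$ for every real $x$. Put $R=h(z)+LA$. Since $\phi'$ is nonincreasing, $\phi(A)\ge A\phi'(A)=AR^{-\kappa}$.

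\medskip\noindent\textbf{Step 2: Expansion at $A$.}
Let $y\ge0$ and $R'=\max\{R-Ly,\eps^2\}$. Then $R/R'\le1+Ly/\eps^2$, and
\[
\frac{\phi'(A+y)}{\phi'(A)}=\Big(1+\frac{Ly}R\Big)^{-\kappa}\ge1-\frac{\kappa Ly}{\eps^2},\qquad
\frac{\phi'(A-y)}{\phi'(A)}=\Big(\frac R{R'}\Big)^{\kappa}\le1+\frac{\kappa Ly}{\eps^2}.
\]
Integrating gives $\phi(A+Z)\ge\phi(A)+R^{-\kappa}\big(Z-\kappa LZ^2/(2\eps^2)\big)$ for either sign of $Z$. Take expectations and use $\kappa\le\frac12$.

\subsection{Proof of Theorem~\ref{thm:main}}

\noindent\textbf{Step 1: One iteration.}
Put $\kappa=1-p/2$ and
\[
\psi_k(z)=\int_{\J^\star-\Delta}^z(\rho(y)+\eps_k^2)^{-\kappa}\,dy .
\]
Conditionally on $\F_k$, apply Lemma~\ref{lem:rescale} with $h=\rho+\eps_k^2$, $\eps=\eps_k$, $z=M_k$ and
\[
A=\tfrac38\eta_k\|v_k\|^2,\qquad Z=\eta_k\langle u_k,\xi_k\rangle,\qquad Q=L\eta_k^2\|\xi_k\|^2 .
\]
Since $\eps_k^2=2L\sigma^2\eta_k$,
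\[
\frac{L\,\E[Z^2\mid\F_k]}{4\eps_k^2}\le\frac{\eta_k\|v_k\|^2}8,\qquad \eps_k^{-2\kappa}\E[Q\mid\F_k]\le\frac{\eta_k\eps_k^p}2 .
\]
By Lemma~\ref{lem:env}(b) and $L\eta_k\le\frac12$, we also have $h(M_k)+LA\le Y:=\frac32\|v_k\|^2+\eps_k^2$. As $\psi_k$ is increasing, \eqref{eq:step} yields
\begin{align*}
\frac{\E[\psi_k(M_{k+1})\mid\F_k]-\psi_k(M_k)}{\eta_k}
&\ge\tfrac14\|v_k\|^2Y^{-\kappa}-\tfrac12\eps_k^p
=\tfrac16(Y-\eps_k^2)Y^{-\kappa}-\tfrac12\eps_k^p\\
&\ge\tfrac16Y^{p/2}-\tfrac23\eps_k^p
\ge\tfrac19\|g(\theta_k)\|^p-\tfrac23\eps_k^p .
\end{align*}
The last step uses $Y\ge\frac23\|g(\theta_k)\|^2$, from Lemma~\ref{lem:env}(a).

\medskip\noindent\textbf{Step 2: Summation.}
On $I$, which contains every $M_k$, the functions $\psi_k/\eta_k$ are nonnegative and nondecreasing in $k$. So, for $1\le i\le K$,
\[
\sum_{k=i}^K\frac{\psi_k(M_{k+1})-\psi_k(M_k)}{\eta_k}\le\frac{\psi_K(\J^\star)}{\eta_K}\le\frac{\Lambda(\eps_K)^{2-p}\Delta^{p-1}}{\eta_K},
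\]
where the last bound is H\"older's inequality. Write $x_k=\|g(\theta_k)\|^p/K$. Step 1 now gives
\begin{equation}\label{eq:tail}
\E\Big[\sum_{k=i}^Kx_k\,\Big|\,\F_i\Big]\le U_K,\qquad 1\le i\le K .
\end{equation}
The case $i=1$ is \eqref{eq:main}.

\medskip\noindent\textbf{Step 3: Moments and tails.}
We use the standard energy argument \citep{garsia}. We have
\[
X_K^j\le j!\sum_{k_1\le\dots\le k_j\le K}x_{k_1}\cdots x_{k_j}.
\]
Each $x_k$ is $\F_k$-measurable. Applying \eqref{eq:tail} to the sums over $k_j,k_{j-1},\dots,k_1$ in turn gives $\E X_K^j\le j!\,U_K^j$. Hence $\E\exp(X_K/(2U_K))\le2$, and Markov's inequality completes the proof.

\subsection{Proof of Corollaries~\ref{cor:rate} and~\ref{cor:out}}

For the first claim of Corollary~\ref{cor:rate}, insert $\Lambda(\eps_K)\le\Lambda$ and $\sum_{k\le K}k^{-p/(p+2)}\le2K^{2/(p+2)}$ into \eqref{eq:main}. For the second, $\eps_k$ is proportional to $k^{-1/(3+\chi)}$. By Proposition~\ref{prop:length}(c), both terms of \eqref{eq:main} with $p=1$ are then $O(K^{-1/(3+\chi)})$.

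For Corollary~\ref{cor:out}, take $p=1$ and let $g_{\min}$ be the smallest value of $\|g\|$ among the candidates. At least half of the iterates satisfy $\|g\|\le2X_K$, and all satisfy $\|g\|\le2LD$. Hence
\[
\E g_{\min}^2\le4\E X_K^2+2^{-\ell}(2LD)^2\le8U_K^2+4L^2D^2/K .
\]
Let $\bar e$ be the largest error in the $\ell$ averaged gradient estimates. Bounding its square by the sum of the squared errors gives $\E\bar e^2\le\ell^2\sigma^2/K$. By nonexpansiveness, each estimate of $g$ has error at most $\bar e$. So $\|g(\theta_{\rm out})\|\le g_{\min}+2\bar e$, and $\E\|g(\theta_{\rm out})\|^2\le2\E g_{\min}^2+8\E\bar e^2$.

\subsection{Proof of Theorem~\ref{thm:as}}

Let $S_K=\sum_{k\le K}\|v_k\|^2$ and $\gamma=\max\{1-\alpha,2\alpha-1\}$. By Lemma~\ref{lem:env}(a), it suffices to show that $S_K=O(K^\gamma)$. All statements below hold almost surely, and constants may depend on the sample path.

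\medskip\noindent\textbf{Step 1: The limiting level.}
By \eqref{eq:step}, the process
\[
\J^\star-M_k+\tfrac38\sum_{i<k}\eta_i\|v_i\|^2+L\sigma^2\sum_{i\ge k}\eta_i^2
\]
is a nonnegative supermartingale, so it converges. Hence $\sum_k\eta_k\|v_k\|^2<\infty$, and $M_k$ has a limit $M_\infty\in I$. Since $\sum_k\eta_k=\infty$, we have $\liminf\|v_k\|=0$, and Lemma~\ref{lem:env}(b) gives $\rho(M_\infty)=0$.

The function $\rho$ is continuous, nonnegative and piecewise monotone. So, for large $k$, we have $\rho\le\rho(M_k)$ on the interval between $M_\infty$ and $M_k$. Put $\delta_k=M_k-M_\infty$. Integrating $\rho^{-1/2}$ over that interval shows that, for large $k$,
\begin{equation}\label{eq:loj}
|\delta_k|\le\Lambda\sqrt{\rho(M_k)}\le2\Lambda\|v_k\| .
\end{equation}

\noindent\textbf{Step 2: Summation by parts.}
Divide \eqref{eq:step} by $\eta_k$ and sum:
\[
\tfrac38S_K\le\frac{\delta_{K+1}}{\eta_K}-\frac{\delta_1}{\eta_1}-\sum_{k=2}^K\Big(\frac1{\eta_k}-\frac1{\eta_{k-1}}\Big)\delta_k-\sum_{k=1}^K\langle u_k,\xi_k\rangle+L\sum_{k=1}^K\eta_k\|\xi_k\|^2 .
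\]
We bound the three sums in absolute value.

The coefficients in the first sum are $O(k^{\alpha-1})$. By \eqref{eq:loj} and Young's inequality, it is at most $\frac18S_K+O(K^{2\alpha-1})$.

For the second, the martingale $\sum_k\langle u_k,\xi_k\rangle/(1+S_k)$ is bounded in $L^2$, because $\sum_k\|v_k\|^2/(1+S_k)^2\le1$. It therefore converges. If $S_K\to\infty$, the second sum is $o(S_K)$ by Kronecker's lemma. Otherwise it converges by Abel's test. In both cases it is at most $\frac18S_K+O(1)$.

For the third, the martingale $\sum_k\eta_k(\|\xi_k\|^2-\E[\|\xi_k\|^2\mid\F_k])$ is bounded in $L^2$ by the fourth-moment assumption. So the third sum is $O(K^{1-\alpha})$.

Applying \eqref{eq:loj} to $\delta_{K+1}$ as well, we obtain, for all large $K$,
\begin{equation}\label{eq:S}
S_K\le c\,\big(K^\alpha\|v_{K+1}\|+K^\gamma\big).
\end{equation}

\noindent\textbf{Step 3: Removing the end term.}
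Some $K'\in[K,2K-1]$ satisfies $\|v_{K'+1}\|^2\le S_{2K}/K$. Use \eqref{eq:S} at $K'$, together with $S_K\le S_{K'}$ and $\alpha-\frac12\le\gamma/2$. For $y_j=2^{-j\gamma}S_{2^j}$, this gives
\[
y_j\le c'\big(\sqrt{y_{j+1}}+1\big)
\]
for all large $j$, with some $c'\ge1$. If $y_j\ge16c'^2$ for such a $j$, then $y_{j+1}\ge y_j^2/(4c'^2)\ge4y_j$, and the same holds at every later index. This is impossible, since $\|v_k\|\le2LD$ implies $y_j=O(2^j)$. So $y_j$ is bounded, and the monotonicity of $S_K$ gives $S_K=O(K^\gamma)$.

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\mathcal E$ denote the supremum in the statement. Use the coordinates $x=(\vartheta_1+\vartheta_2)/2$ and $y=(\vartheta_1-\vartheta_2)/2$, and start with $x_1\ge0$ and $y_1=0$. Without projection, the update is
\[
x_{k+1}=(1+\eta_k)x_k,\qquad y_{k+1}=(1-\eta_k)y_k+\eta_k\bar\zeta_k ,
\]
where $\bar\zeta_k$ is the mean of $B_k$ independent copies of $\zeta$. Thus $|y_k|\le\frac14$. As long as this recursion gives $x_k\le\frac12$, the projection is inactive, both in the updates leading to $\theta_k$ and in $g(\theta_k)$. In that case $\|g(\theta_k)\|^2=2(x_k^2+y_k^2)$.

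Put $t_k=\sum_{j<k}\eta_j$, and divide the iterations into windows
\[
W_i=\{k\le K:\ i\le t_k<i+1\},\qquad 0\le i\le\lfloor t_K\rfloor .
\]
Each window is nonempty, since $\eta_k\le1$. Let $k_i$ be its first index.

\medskip\noindent\textbf{Step 1: No window carries much weight.}
Given $i$, choose $x_1$ so that $x_{k_i}=\frac16$. For $k\in W_i$, we then have $\frac16\le x_k\le\frac e6<\frac12$, and so $\|g(\theta_k)\|^p\ge\frac1{36}$. Hence
\begin{equation}\label{eq:window}
\sum_{k\in W_i}\pi_k\le36\,\mathcal E\qquad\text{for every }i .
\end{equation}
In particular, $\mathcal E>0$.

\medskip\noindent\textbf{Step 2: Windows with few samples are noisy.}
Now take $x_1=0$, so that the projection is never active. Then $y_k=\sum_{j<k}\omega_j\bar\zeta_j$, where $\omega_j=\eta_j\prod_{j<l<k}(1-\eta_l)$. Let $i\ge2$ and $k\in W_i$. Since $t_k-t_{k_{i-2}}>1$,
\[
\sum_{j=k_{i-2}}^{k-1}\omega_j=1-\prod_{j=k_{i-2}}^{k-1}(1-\eta_j)\ge1-e^{-1}\ge\tfrac12 .
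\]
Let $T_i$ be the sum of the batch sizes over $W_{i-2}\cup W_{i-1}\cup W_i$. By the Cauchy--Schwarz inequality,
\[
\E y_k^2=\frac1{16}\sum_{j<k}\frac{\omega_j^2}{B_j}\ge\frac1{64T_i}.
\]
Since $y_k$ is a weighted sum of independent signs, $\E y_k^4\le3(\E y_k^2)^2$. H\"older's inequality then gives $\E|y_k|\ge(\E y_k^2/3)^{1/2}$. Therefore
\begin{equation}\label{eq:noise}
\E\|g(\theta_k)\|^p\ge(192\,T_i)^{-p/2},\qquad k\in W_i,\ i\ge2 .
\end{equation}

\noindent\textbf{Step 3: Combining the bounds.}
We may assume $\mathcal E\le1/288$, as otherwise there is nothing to prove. By \eqref{eq:window}, the windows with $i\le1$ have total weight at most $\frac14$. Since $\sum_iT_i\le3T$, at most $1/(144\,\mathcal E)$ windows have $T_i>432\,T\mathcal E$, and their total weight is also at most $\frac14$. The remaining windows have weight at least $\frac12$, so \eqref{eq:noise} gives
\[
\mathcal E\ge\tfrac12\big(288^2\,T\mathcal E\big)^{-p/2}.
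\]
Rearranging, $\mathcal E\ge(2\cdot288^p)^{-2/(p+2)}\,T^{-p/(p+2)}\ge T^{-p/(p+2)}/576$, as required.

\end{document}
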